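# Sharp bounds on the gain from complex components in the best rank-$(R_1,R_2,R_3)$ approximation of real tensors

Claude

*Autonomous unpublished manuscript*

The least squares approximation of a real matrix by a matrix of low rank cannot be improved by admitting complex components. For higher-order tensors it can, and in this paper we determine by how much. For the rank-$(R_1,R_2,R_3)$ approximation, the best real squared error is at most $7/4$ times the best complex one. More generally, for every format defined by $L$ rank constraints arranged in a tree, the factor is at most $2-2^{1-L}$. This covers Tucker models, tensor trains and hierarchical Tucker models of any order, for which the classical bounds give the factor $L$. For every tree we construct tensors, of growing dimensions and ranks, which show that the constant cannot be lowered, even if the relative error is arbitrarily small. For supersymmetric approximations of supersymmetric tensors we prove the factor 2, which is the best constant that does not depend on the order.

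**KEYWORDS:** multilinear algebra; higher-order tensors; rank reduction; complex critical points; tensor trains

## 1. INTRODUCTION

### 1.1. Basic definitions and notation

Data in multiway analysis are usually real, and so are the low-rank models fitted to them. The models make equally good sense with complex components, and we will compare the two choices.

We write $A,B,\ldots$ for vectors, $\mathbf A,\mathbf B,\ldots$ for matrices and $\mathcal A,\mathcal B,\ldots$ for tensors of order $N\ge2$. The symbols $\circ$, $\otimes$ and $\times_n$ stand for the outer, Kronecker and $n$-mode products. The superscripts $*$, T and H denote conjugation, transposition and conjugate transposition. We use the usual Hermitian scalar product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\|\cdot\|$. All projectors are orthogonal, and $\mathbf M\preceq\mathbf M'$ means that $\mathbf M'-\mathbf M$ is positive semidefinite. A real or complex tensor is supersymmetric if no permutation of the indices changes it.

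Let $\Omega=\{1,\ldots,N-1\}$. For a non-empty set $S\subseteq\Omega$, the matricization $\mathbf A_{(S)}$ has its rows indexed by the modes in $S$ and its columns by the other modes. The $n$-rank of $\mathcal A$ is the rank of $\mathbf A_{(\{n\})}$ if $n<N$, and the rank of $\mathbf A_{(\Omega)}$ if $n=N$.

A *tree* is a family $\mathfrak F$ of $L$ distinct non-empty subsets of $\Omega$, any two of which are disjoint or nested. Given positive integers $R_S$, a tensor $\mathcal X$ is called *admissible* if

$$\operatorname{rank}\mathbf X_{(S)}\le R_S\qquad\text{for all }S\in\mathfrak F$$

Ranks are thus always understood as upper bounds. The main examples are the following.

| Format | Tree | $L$ |
|---|---|---|
| rank-$(R_1,\ldots,R_N)$, $N\ge3$ | $\{1\},\ldots,\{N-1\},\Omega$ | $N$ |
| rank 1 | $\{1\},\ldots,\{N-1\}$, all $R_S=1$ | $N-1$ |
| tensor train [1] | $\{1\},\{1,2\},\ldots,\Omega$ | $N-1$ |
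| hierarchical Tucker [2] | a full binary tree on $\Omega$ | $2N-3$ |

### 1.2. Problem definition

Let $\mathcal A$ be real and let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The admissible tensors with entries in $\mathbb K$ form a closed cone. We can therefore define the optimal *error* and the optimal *fit* by

$$f_{\mathbb K}(\mathcal A)=\min_{\mathcal X}\|\mathcal A-\mathcal X\|^2,\qquad g_{\mathbb K}(\mathcal A)=\|\mathcal A\|^2-f_{\mathbb K}(\mathcal A)=\max_{\mathcal X\ne0}\frac{|\langle\mathcal A,\mathcal X\rangle|^2}{\|\mathcal X\|^2}\tag{1}$$

in which $\mathcal X$ runs through this cone.

De Lathauwer [3] carried out a first-order perturbation analysis of the real minimizers in (1) for the rank-$(R_1,R_2,R_3)$ format. He also pointed out, in Example 5 of that paper, that a real tensor can have complex critical points which a real analysis does not reveal. We ask how much better these can be than the real optimum. The answer is

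$$f_{\mathbb R}\le(2-2^{1-L})\,f_{\mathbb C},\qquad g_{\mathbb C}\le2^{L-1}g_{\mathbb R}\tag{2}$$

Moreover, the answer is complete. Fix any tree with $L\ge 1$ and let the dimensions and ranks vary. Then the pairs $(g_{\mathbb R},g_{\mathbb C})$ of unit-norm tensors are dense in the region described by (2) and $0\le g_{\mathbb R}\le g_{\mathbb C}\le1$.

To our knowledge, the best previous general comparison of the errors is $f_{\mathbb R}\le Lf_{\mathbb C}$. It follows from the error bounds for the truncated higher-order singular value decomposition and its tree versions [1,2,4], because these produce real approximations of real tensors. For the truncation in Reference [4] the factor $L$ is tight [5], so that (2) requires a different real approximation.

The dependence on the field has mostly been studied for rank 1, where $\sqrt{g_{\mathbb K}}$ is the spectral norm [6,7]. In that case the second inequality in (2) is known from the theory of complexification of multilinear forms [8]. It does not bound $f_{\mathbb R}/f_{\mathbb C}$, however. A comparison of real and complex subranks can be found in Reference [9].

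Our upper bound treats the constraints one after another, as in sequential truncation [10], but projects a complex approximation along with the data. Our examples use random tensors and a net of local test matrices, a technique familiar from quantum information theory [11].

Section 2 contains the matrix inequalities on which (2) rests. Section 3 presents three small examples. Section 4 deals with supersymmetric tensors and Section 5 proves (2) for arbitrary tensors. In Section 6 we construct the extremal tensors; the probabilistic estimate that is needed is derived in the Appendix. Section 7 concludes.

## 2. THE MATRIX CASE

For a real matrix the truncated singular value decomposition is real, and it is optimal over both fields. We need more than this. After a real projection has been applied, the error of the complex approximation should have decreased enough to pay for part of the loss.

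Let $\mathbf P$ be a complex projector of rank $\rho$. The matrix $\operatorname{Re}\mathbf P=(\mathbf P+\mathbf P^*)/2$ is real symmetric, with eigenvalues in $[0,1]$ that add up to $\rho$. A vector of such eigenvalues is a convex combination of vectors with $\rho$ ones and otherwise zeros. This gives the well-known representation [12]

$$\operatorname{Re}\mathbf P=\sum_jw_j\mathbf Q_j,\qquad w_j\ge0,\quad\sum_jw_j=1\tag{3}$$

in which the $\mathbf Q_j$ are real projectors of rank $\rho$.

**Lemma 1**

Let $\mathbf A$ be a real and $\mathbf X$ a complex matrix of the same size. Let $\mathbf P$ be a projector with $\mathbf{PX}=\mathbf X$, and consider a representation (3).

(a) For every $c\in[0,2]$ there is a $j$ such that

$$\|\mathbf A-\mathbf Q_j\mathbf A\|^2+c\,\|\mathbf Q_j(\mathbf A-\mathbf X)\|^2\le\Big(1+\frac c2\Big)\|\mathbf A-\mathbf X\|^2\tag{4}$$

(b) The matrix $\mathbf Z=(\operatorname{Re}\mathbf P)^\dagger\mathbf X$, in which $\dagger$ denotes the pseudo-inverse, satisfies

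$$\mathbf X=\sum_jw_j\mathbf Q_j\mathbf Z,\qquad\sum_jw_j\|\mathbf Q_j\mathbf Z\|^2\le2\|\mathbf X\|^2\tag{5}$$

*Proof*

(a) Put $\mathbf E=\mathbf A-\mathbf X$ and $a=\|(\mathbf I-\mathbf P)\mathbf A\|^2$. Since $(\mathbf I-\mathbf P)\mathbf A=(\mathbf I-\mathbf P)\mathbf E$, we have $a\le\|\mathbf E\|^2$ and $\|\mathbf{PE}\|^2=\|\mathbf E\|^2-a$. Because $\mathbf A$ is real, we also have $\|(\mathbf I-\mathbf P^*)\mathbf A\|^2=a$. Hence

$$\sum_jw_j\|\mathbf A-\mathbf Q_j\mathbf A\|^2=a$$

$$\sum_jw_j\|\mathbf Q_j\mathbf E\|^2=\tfrac12\|\mathbf{PE}\|^2+\tfrac12\|\mathbf P^*\mathbf E\|^2\le\|\mathbf E\|^2-\frac a2$$

The weighted mean of the left-hand side of (4) is therefore at most $c\|\mathbf E\|^2+(1-c/2)a$, which is at most $(1+c/2)\|\mathbf E\|^2$.

(b) Put $\mathbf D=\operatorname{Re}\mathbf P$. As $\mathbf P\preceq2\mathbf D$, the range of $\mathbf D$ contains that of $\mathbf P$. Thus $\mathbf{DZ}=\mathbf X$, which is the first claim. The sum in the second claim equals $s=\langle\mathbf Z,\mathbf{DZ}\rangle$, and

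$$s=\langle\mathbf Z,\mathbf{PX}\rangle\le\|\mathbf{PZ}\|\,\|\mathbf X\|\le\sqrt{2s}\,\|\mathbf X\|$$

It follows that $s\le2\|\mathbf X\|^2$. ■

## 3. THE TENSOR CASE: THREE EXAMPLES

We begin with a standard tensor for which the two fields give different answers.

**Example 1**

Let $W=(1\ \ \mathrm i)^{\mathrm T}$, let $\mathcal W=W\circ\cdots\circ W$ have order $N$, and consider the rank-1 approximation of $\mathcal A=\operatorname{Re}\mathcal W$. The tensors $\mathcal W$ and $\mathcal W^*$ are orthogonal, so that $\|\mathcal A\|^2=2^{N-1}$.

Contraction of $\mathcal A$ with the real unit vectors $(\cos\alpha_n\ \ \sin\alpha_n)^{\mathrm T}$ gives $\cos(\alpha_1+\cdots+\alpha_N)$. Hence $g_{\mathbb R}=1$ and $f_{\mathbb R}=2^{N-1}-1$.

The complex approximation $\mathcal W/2$ has error $2^{N-2}$. It is optimal because the two singular values of $\mathbf A_{(\{1\})}$ are equal. We obtain

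$$f_{\mathbb R}/f_{\mathbb C}=2-2^{2-N}$$

Both optima are attained by supersymmetric tensors. For $N=3$, up to sign changes, $\mathcal A$ is the tensor in Example 8 of Reference [3] with $a=1$ and $b=0$. □

The next example shows that the gap need not be visible in the real perturbation equations.

**Example 2**

Let $U$ be a real unit-norm critical point of the supersymmetric rank-1 problem for a real supersymmetric third-order tensor $\mathcal A$. Let $\lambda=\mathcal A\times_1U^{\mathrm T}\times_2U^{\mathrm T}\times_3U^{\mathrm T}$. Choose an orthonormal basis $\mathbf U_\perp$ of the real orthogonal complement of $U$, and put $\mathbf K=\mathbf U_\perp^{\mathrm T}(\mathcal A\times_3U^{\mathrm T})\mathbf U_\perp$. For real $X$ and $Y$, the fit of the unit vector in the direction of $U+\epsilon\mathbf U_\perp(X+\mathrm iY)$ is

$$\lambda^2-3\lambda\epsilon^2\big[X^{\mathrm T}(\lambda\mathbf I-2\mathbf K)X+Y^{\mathrm T}(\lambda\mathbf I+2\mathbf K)Y\big]+O(\epsilon^3)$$

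The matrix $\lambda\mathbf I-2\mathbf K$ is the coefficient matrix of Equation (13) in Reference [3]. The imaginary directions are governed by a different matrix.

Now let $E_1=(1\ \ 0)^{\mathrm T}$ and take $\mathcal A_t=t\mathcal A_1+(1-t)E_1\circ E_1\circ E_1$, in which $\mathcal A_1$ is the third-order tensor of Example 1 and $0\le t<1$. On real unit vectors both trilinear forms are bounded by 1 in modulus. Hence $E_1\circ E_1\circ E_1$ is the unique best real rank-1 approximation.

We have $\lambda=1$ and $\mathbf K=-t$. The coefficient in the real supersymmetric perturbation equation is $1+2t$, so this equation is well-conditioned throughout. Yet for $t>1/2$ the real optimum is a saddle point of the complex problem. By continuity, $f_{\mathbb R}/f_{\mathbb C}\to3/2$ as $t\to1$. □

Finally, we show that no comparison is possible for models that contain a loop.

**Example 3**

Let $N\ge3$ and consider the $(4\times\cdots\times4)$-tensor $\mathcal A$ of the form $\operatorname{Re}(q_1\cdots q_N)$, in which the $q_n$ are quaternions. We approximate it by a ring model $\mathcal Y$, i.e. by a form $\operatorname{tr}(\mathbf G_1(q_1)\cdots\mathbf G_N(q_N))$ with $(2\times2)$-matrices $\mathbf G_n(q_n)$ that depend linearly on $q_n\in\mathbb R^4$. The usual complex matrix representation of the quaternions gives an exact complex model.

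If $\mathbf G_1$ is real, then it either has a kernel or maps onto $\mathbb R^{2\times2}$. In both cases $\mathbf G_1(q_1)$ has rank at most 1 for some unit quaternion $q_1$. Contract with this $q_1$ and with $q_2=\cdots=q_{N-2}=1$. Then $\mathcal Y$ becomes a matrix of rank at most 2, while $\mathcal A$ becomes an orthogonal $(4\times4)$-matrix. Hence $\|\mathcal A-\mathcal Y\|^2\ge2$ for every real ring model of this size. □

## 4. BEST RANK-$(R,\ldots,R)$ APPROXIMATION OF SUPERSYMMETRIC TENSORS

A supersymmetric approximation of a supersymmetric tensor $\mathcal A\in\mathbb R^{I\times\cdots\times I}$ uses the same column-wise orthonormal $(I\times R)$-matrix $\mathbf U$ in all modes. With the optimal core its error is $\|\mathcal A\|^2-g(\mathbf U)$, in which

$$g(\mathbf U)=\|\mathcal A\times_1\mathbf U^{\mathrm H}\cdots\times_N\mathbf U^{\mathrm H}\|^2$$

**Theorem 1**

For every complex column-wise orthonormal $\mathbf U$ there is a real column-wise orthonormal $\mathbf V$ of the same size, depending only on $\mathbf U$, such that for all real $\mathcal A$

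$$\|\mathcal A\|^2-g(\mathbf V)\le2\big(\|\mathcal A\|^2-g(\mathbf U)\big)\tag{6}$$

In particular, the best real supersymmetric approximation of a real supersymmetric tensor has at most twice the error of the best complex one. No smaller constant is valid for all orders.

*Proof*

By the Takagi factorization [13], a complex symmetric matrix can be brought into non-negative diagonal form by a unitary congruence. Multiplying $\mathbf U$ on the right by a unitary matrix does not change $g(\mathbf U)$. We may thus assume that $\mathbf U^{\mathrm T}\mathbf U=\operatorname{diag}(c_1,\ldots,c_R)$ with $0\le c_j\le1$.

Write the columns as $U_j=X_j+\mathrm iY_j$. Together with $\mathbf U^{\mathrm H}\mathbf U=\mathbf I$, the normalization shows that all the vectors $X_j$ and $Y_j$ are mutually orthogonal and that $\|X_j\|^2=(1+c_j)/2$. We take $V_j=X_j/\|X_j\|$.

Fix $(j_1,\ldots,j_N)$ and put

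$$\mathcal U=U_{j_1}\circ\cdots\circ U_{j_N},\qquad\mathcal V=V_{j_1}\circ\cdots\circ V_{j_N}$$

Let $\mathcal A'$ be the projection of $\mathcal A$ on the tensor product of the real spaces $\operatorname{span}(X_{j_n},Y_{j_n})$. For different multi-indices these tensor products are orthogonal. By summation, (6) will therefore follow from

$$2|\langle\mathcal A,\mathcal U\rangle|^2\le\|\mathcal A'\|^2+\langle\mathcal A,\mathcal V\rangle^2\tag{7}$$

The sum of the squared entries of $\mathcal U$ is the non-negative number $\delta=\prod_nc_{j_n}$. Hence $\operatorname{Re}\mathcal U$ and $\operatorname{Im}\mathcal U$ are orthogonal, with squared norms $(1+\delta)/2$ and $(1-\delta)/2$. The number $\alpha=\langle\mathcal U,\mathcal V\rangle$ is positive, and

$$\alpha^2=\prod_n\frac{1+c_{j_n}}2\ge\delta$$

We can thus write $\operatorname{Re}\mathcal U=\alpha\mathcal V+\mathcal Z$, in which $\mathcal V$, $\mathcal Z$ and $\operatorname{Im}\mathcal U$ are mutually orthogonal and

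$$\frac{\alpha^2}2+\|\mathcal Z\|^2=\frac{1+\delta-\alpha^2}2\le\frac12$$

Let $x$, $y$ and $z$ be the norms of the projections of $\mathcal A$ on the spans of these three tensors. The Cauchy–Schwarz inequality gives

$$|\langle\mathcal A,\mathcal U\rangle|^2\le(\alpha x+\|\mathcal Z\|y)^2+\tfrac12z^2\le\tfrac12(2x^2+y^2)+\tfrac12z^2$$

Since $x^2+y^2+z^2\le\|\mathcal A'\|^2$, this proves (7). The last claim of the theorem follows from Example 1 as $N\to\infty$. ■

## 5. BEST APPROXIMATION OF ARBITRARY TENSORS

### 5.1. Derivation

**Theorem 2**

Consider a tree with $L\ge1$ members, arbitrary ranks $R_S$ and a real tensor $\mathcal A$. For every complex admissible tensor $\mathcal X$ there is a real admissible tensor $\mathcal Y$ such that

$$\|\mathcal A-\mathcal Y\|^2\le(2-2^{1-L})\,\|\mathcal A-\mathcal X\|^2\tag{8}$$

Moreover, $g_{\mathbb C}(\mathcal A)\le2^{L-1}g_{\mathbb R}(\mathcal A)$.

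*Proof*

We use induction on $L$. For $L=1$ both claims follow from the optimality of the truncated singular value decomposition. Let $L\ge2$, choose $S\in\mathfrak F$ minimal with respect to inclusion, and put $\mathfrak F'=\mathfrak F\setminus\{S\}$.

For a matrix $\mathbf M$, let $\mathbf M\cdot\mathcal X$ be the tensor with matricization $\mathbf M\mathbf X_{(S)}$. If $\mathbf M$ changes the number of rows, we assign the new row index to one mode of $S$ and give the other modes of $S$ dimension 1; the inverse change restores the original modes. Every $S'\in\mathfrak F'$ contains $S$ or is disjoint from it. The operation therefore multiplies $\mathbf X_{(S')}$ by a matrix on the left or on the right. Consequently, *it preserves admissibility for $\mathfrak F'$*.

Let $\rho$ be the smaller of $R_S$ and the number of rows of $\mathbf X_{(S)}$. Choose a projector $\mathbf P$ of rank $\rho$ with $\mathbf P\mathbf X_{(S)}=\mathbf X_{(S)}$. In (3), write $\mathbf Q_j=\mathbf U_j\mathbf U_j^{\mathrm T}$ with $\mathbf U_j$ real and column-wise orthonormal, and define the real tensors $\mathcal A_j=\mathbf U_j^{\mathrm T}\cdot\mathcal A$.

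If $\mathcal Y'$ has the size of $\mathcal A_j$ and is admissible for $\mathfrak F'$, then $\mathbf U_j\cdot\mathcal Y'$ is admissible for $\mathfrak F$, because $\mathbf U_j$ has at most $R_S$ columns. In addition,

$$\|\mathcal A-\mathbf U_j\cdot\mathcal Y'\|^2=\|\mathcal A-\mathbf Q_j\cdot\mathcal A\|^2+\|\mathcal A_j-\mathcal Y'\|^2\tag{9}$$

To prove (8), put $c=2-2^{2-L}$ and choose $j$ according to Lemma 1(a), applied to $\mathbf A_{(S)}$ and $\mathbf X_{(S)}$. The tensor $\mathbf U_j^{\mathrm T}\cdot\mathcal X$ is admissible for $\mathfrak F'$. By induction there is a real $\mathcal Y'$, admissible for $\mathfrak F'$, with

$$\|\mathcal A_j-\mathcal Y'\|^2\le c\,\|\mathcal A_j-\mathbf U_j^{\mathrm T}\cdot\mathcal X\|^2=c\,\|\mathbf Q_j\cdot(\mathcal A-\mathcal X)\|^2$$

Equations (9) and (4) now give (8) for $\mathcal Y=\mathbf U_j\cdot\mathcal Y'$, since $1+c/2=2-2^{1-L}$.

For the second claim, let $g'_{\mathbb K}$ denote the fit for $\mathfrak F'$. By (9) we have $g'_{\mathbb R}(\mathcal A_j)\le g_{\mathbb R}(\mathcal A)$. By induction, therefore,

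$$g'_{\mathbb C}(\mathcal A_j)\le\gamma^2,\qquad\text{where }\gamma^2=2^{L-2}g_{\mathbb R}(\mathcal A)$$

Put $\mathcal Z=(\operatorname{Re}\mathbf P)^\dagger\cdot\mathcal X$. Each $\mathbf U_j^{\mathrm T}\cdot\mathcal Z$ is admissible for $\mathfrak F'$. Using (1), (5) and the Cauchy–Schwarz inequality, we obtain

$$|\langle\mathcal A,\mathcal X\rangle|\le\sum_jw_j|\langle\mathcal A_j,\mathbf U_j^{\mathrm T}\cdot\mathcal Z\rangle|\le\gamma\sum_jw_j\|\mathbf Q_j\cdot\mathcal Z\|\le\sqrt2\,\gamma\,\|\mathcal X\|$$

This holds for every admissible $\mathcal X$, so that $g_{\mathbb C}(\mathcal A)\le2\gamma^2$. ■

### 5.2. Interpretation

The tensor $\mathcal Y$ in (8) can be computed without forming (3). With $\mathcal E=\mathcal A-\mathcal X$, the left-hand side of (4) is minimized over all real projectors of rank $\rho$ by the dominant eigenspace of

$$\mathbf A_{(S)}\mathbf A_{(S)}^{\mathrm T}-c\operatorname{Re}\big(\mathbf E_{(S)}\mathbf E_{(S)}^{\mathrm H}\big)$$

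One compresses both $\mathcal A$ and $\mathcal X$ to this subspace and continues with the next member of the tree. Thus $L$ real symmetric eigenvalue decompositions turn any complex approximation, optimal or not, into a real one that satisfies (8). Replacing $c$ by 0 in every step would give ordinary sequential truncation [10].

For the rank-$(R_1,R_2,R_3)$ format the factor is $7/4$. If one constraint is redundant, for instance if $R_3\ge R_1R_2$, it drops to $3/2$. For rank 1 and for tensor trains the factor is $2-2^{2-N}$, and Example 1 attains it.

By Banach's theorem, a best real rank-1 approximation of a real supersymmetric tensor can be chosen supersymmetric [14]. (The tensor in Example 3 of Reference [3] is only invariant under cyclic permutations, so it does not contradict this.) Hence, for $R=1$, the exact constant in the supersymmetric problem is also $2-2^{2-N}$.

## 6. EXTREMAL TENSORS

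### 6.1. Derivation

Example 1 gives only $3/2$ at order three. To reach $7/4$ we need a tensor for which every real constraint discards half of what is left, whereas the complex constraints together discard only one half.

Define the $(2r\times r)$-matrix

$$\mathbf F=\frac1{\sqrt2}\begin{pmatrix}\mathbf I\\ \mathrm i\mathbf I\end{pmatrix},\qquad\mathbf F^{\mathrm H}\mathbf F=\mathbf I,\quad\mathbf F^{\mathrm T}\mathbf F=\mathbf 0,\quad\operatorname{Re}(\mathbf F\mathbf F^{\mathrm H})=\tfrac12\mathbf I$$

For $(2r\times2r)$-matrices put $\tau(\mathbf M)=\operatorname{tr}(\mathbf M)/(2r)$. The following lemma is proved in the Appendix.

**Lemma 2**

Let $k\ge2$ and $\eta>0$. For all sufficiently large $r$ there is a real column-wise orthonormal $((2r)^k\times2r)$-matrix $\mathbf C_k$ with the following properties.

(a) $\mathbf C_k\mathbf F=\mathbf F^{\otimes k}\mathbf Z_k$ for some complex $(r^k\times r)$-matrix $\mathbf Z_k$.

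(b) For all real symmetric $(2r\times2r)$-matrices $\mathbf M_0,\ldots,\mathbf M_k$ of spectral norm at most 1,

$$\Big|\tau\big(\mathbf M_0\mathbf C_k^{\mathrm T}(\mathbf M_1\otimes\cdots\otimes\mathbf M_k)\mathbf C_k\big)-\prod_{j=0}^k\tau(\mathbf M_j)\Big|\le\eta$$

We write $g_{\mathbb K}(\mathcal A;r)$ for the fit when all the $R_S$ are equal to $r$.

**Theorem 3**

Fix a tree with $L\ge1$ members and let $\delta>0$. For all sufficiently large $r$ there is a tensor $\mathcal A\in\mathbb R^{2r\times\cdots\times2r}$ with $\|\mathcal A\|=1$ such that

$$g_{\mathbb C}(\mathcal A;r)\ge\tfrac12,\qquad g_{\mathbb R}(\mathcal A;r)\le g_{\mathbb R}(\mathcal A;r+1)\le2^{-L}+\delta\tag{10}$$

Hence, for every tree, neither constant in (2) can be lowered.

*Proof*

Let $\mathfrak F^+$ consist of the members of $\mathfrak F$, the one-element subsets of $\Omega$, and $\Omega$ itself. This is again a tree. Every $S\in\mathfrak F^+$ with $|S|\ge2$ is the disjoint union of its maximal proper subsets $S_1,\ldots,S_k$ in $\mathfrak F^+$, and $2\le k\le N-1$.

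Put $\eta=\delta/(2N)$. Take $r$ so large that Lemma 2 applies for all these $k$ and that $\theta=(r+1)/(2r)$ satisfies $\theta^L\le2^{-L}+\delta/2$. Define real matrices with $2r$ orthonormal columns by

$$\mathbf G_{\{n\}}=\mathbf I,\qquad\mathbf G_S=(\mathbf G_{S_1}\otimes\cdots\otimes\mathbf G_{S_k})\,\mathbf C_k$$

Here and below, the factors of a Kronecker product act on the modes to which they belong. We take $\mathbf A_{(\Omega)}=\mathbf G_\Omega/\sqrt{2r}$, so that $\|\mathcal A\|=1$.

First consider the complex tensor given by $\mathbf X_{(\Omega)}=\mathbf A_{(\Omega)}\mathbf F\mathbf F^{\mathrm H}$. We have $\|\mathcal A-\mathcal X\|^2=1/2$. By Lemma 2(a),

$$\mathbf G_S\mathbf F=(\mathbf G_{S_1}\mathbf F\otimes\cdots\otimes\mathbf G_{S_k}\mathbf F)\,\mathbf Z_k$$

Descending from $\Omega$, we see that for every $S\in\mathfrak F^+$ the column space of $\mathbf X_{(S)}$ lies in that of $\mathbf G_S\mathbf F$. This space has dimension $r$. Hence $\mathcal X$ is admissible, which proves the first inequality in (10).

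Next, let $\mathcal Y$ be real, with $\operatorname{rank}\mathbf Y_{(S)}\le r+1$ for all $S\in\mathfrak F$. For $S\in\mathfrak F^+$, let $\boldsymbol\Pi_S$ be the projector on the column space of $\mathbf Y_{(S)}$, and put

$$\mathbf M_S=\mathbf G_S^{\mathrm T}\boldsymbol\Pi_S\mathbf G_S,\qquad\mathbf 0\preceq\mathbf M_S\preceq\mathbf I$$

Let $\mathbf Q_S$ be the projector on the range of $\mathbf M_S$. Then $\tau(\mathbf Q_S)\le\theta$ if $S\in\mathfrak F$, and $\tau(\mathbf Q_S)\le1$ otherwise.

The tensor $\mathcal Y$ is unchanged by each $\boldsymbol\Pi_{S_j}$. Thus $\boldsymbol\Pi_S\preceq\boldsymbol\Pi_{S_1}\otimes\cdots\otimes\boldsymbol\Pi_{S_k}$, and

$$\mathbf M_S\preceq\mathbf C_k^{\mathrm T}(\mathbf M_{S_1}\otimes\cdots\otimes\mathbf M_{S_k})\mathbf C_k$$

Lemma 2(b), with $\mathbf M_0=\mathbf Q_S$, yields

$$\tau(\mathbf M_S)=\tau(\mathbf Q_S\mathbf M_S)\le\tau(\mathbf Q_S)\prod_{j=1}^k\tau(\mathbf M_{S_j})+\eta\tag{11}$$

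Let $L_S$ be the number of members of $\mathfrak F$ that are contained in $S$, possibly including $S$ itself. We claim that

$$\tau(\mathbf M_S)\le\theta^{L_S}+(|S|-1)\eta$$

For $|S|=1$ this follows from $\mathbf M_S\preceq\mathbf Q_S$. For larger sets it follows from (11) by induction. Indeed, a product of numbers in $[0,1]$ increases by at most the sum of the increases of its factors, and $\sum_j(|S_j|-1)+1\le|S|-1$.

Finally,

$$|\langle\mathcal A,\mathcal Y\rangle|^2\le\|\boldsymbol\Pi_\Omega\mathbf A_{(\Omega)}\|^2\,\|\mathcal Y\|^2=\tau(\mathbf M_\Omega)\|\mathcal Y\|^2\le(\theta^L+N\eta)\|\mathcal Y\|^2$$

This proves (10). At rank $r$ we obtain $f_{\mathbb R}/f_{\mathbb C}\ge2-2^{1-L}-2\delta$ and $g_{\mathbb C}/g_{\mathbb R}\ge1/(2^{1-L}+2\delta)$, and $\delta$ is arbitrary. ■

We can now describe all the combinations of real and complex fit that occur.

**Theorem 4**

Fix a tree with $L\ge1$ members. Consider the pairs $(g_{\mathbb R}(\mathcal A),g_{\mathbb C}(\mathcal A))$ obtained from real unit-norm tensors, for all dimensions and all ranks. The closure of this set is the convex hull of

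$$(0,0),\qquad(1,1),\qquad(2^{-L},\tfrac12)$$

*Proof*

The convex hull is the part of $[0,1]^2$ on which $g_{\mathbb R}\le g_{\mathbb C}$ and (2) hold. By Theorem 2 it contains all the pairs.

For the converse we use block-diagonal tensors $\mathcal B=\mathcal B_1\oplus\cdots\oplus\mathcal B_m$. These satisfy

$$\sum_jg_{\mathbb K}(\mathcal B_j;r_j)\le g_{\mathbb K}\Big(\mathcal B;\sum_jr_j\Big),\qquad g_{\mathbb K}(\mathcal B;r)\le\sum_jg_{\mathbb K}(\mathcal B_j;r)\tag{12}$$

in which rank 0 is allowed and gives fit 0. The first inequality is obtained by approximating the blocks separately. For the second, note that the diagonal blocks $\mathcal X_j$ of an admissible $\mathcal X$ are admissible, and apply the Cauchy–Schwarz inequality to $\langle\mathcal B,\mathcal X\rangle=\sum_j\langle\mathcal B_j,\mathcal X_j\rangle$.

Let $\mathcal A$ be the tensor of Theorem 3. By (10) and Theorem 2, for $s=r$ and $s=r+1$,

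$$2^{-L}\le g_{\mathbb R}(\mathcal A;s)\le2^{-L}+\delta,\qquad\tfrac12\le g_{\mathbb C}(\mathcal A;s)\le\tfrac12+2^{L-1}\delta$$

Let $\mathcal D_n$ be the diagonal $(n\times\cdots\times n)$-tensor with diagonal entries $n^{-1/2}$. Each of its matricizations has $n$ equal non-zero singular values, so that $g_{\mathbb K}(\mathcal D_n;r+1)\le(r+1)/n$. For non-negative weights that add up to 1, put

$$\mathcal B=\sqrt{w_1}\,\mathcal D_n\oplus\sqrt{w_2}\,\mathcal D_1\oplus\sqrt{w_3}\,\mathcal A$$

Applying (12), with ranks $0$, $1$ and $r$ in its first inequality, we find

$$w_2+w_3\,g_{\mathbb K}(\mathcal A;r)\le g_{\mathbb K}(\mathcal B;r+1)\le\frac{r+1}n+w_2+w_3\,g_{\mathbb K}(\mathcal A;r+1)$$

Taking first $\delta$ small and then $n$ large, we come arbitrarily close to $w_1(0,0)+w_2(1,1)+w_3(2^{-L},\frac12)$. ■

### 6.2. Interpretation

One might expect the gap to disappear when the data are a small perturbation of an exact model. This is true if the model has exactly the prescribed $n$-ranks $R_1,\ldots,R_N$. Near such a real tensor the complex admissible tensors form a smooth manifold, and every sufficiently close tensor has a unique nearest point in it. For real data the conjugate of this point is equally near, so the point is real.

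If the ranks are overestimated, the gap can be almost maximal at every noise level.

**Example 4**

Let $\mathcal A$ be the tensor of Theorem 3, with $\delta<1/2$. Consider the first-order perturbation $\mathcal D_1\oplus\epsilon\mathcal A$ of the rank-1 tensor $\mathcal D_1\oplus0$, and let all $R_S=r+1$. For every $\epsilon\ne0$, Equations (10) and (12) give

$$f_{\mathbb R}\ge\epsilon^2(1-2^{-L}-\delta),\qquad f_{\mathbb C}\le\epsilon^2/2$$

Hence $f_{\mathbb R}/f_{\mathbb C}\ge2-2^{1-L}-2\delta$, however small $\epsilon$ is. □

## 7. CONCLUSION

We have determined how far the best real approximation of a real tensor can be improved by complex components. For every tree format with $L$ constraints, the worst-case ratio of the squared errors over all dimensions and ranks is exactly $2-2^{1-L}$. It equals 1 for matrices and $7/4$ for the rank-$(R_1,R_2,R_3)$ approximation, and it stays below 2 for every order. A single loop in the model can make the ratio infinite.

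We have not determined the exact constant for each individual choice of ranks. For supersymmetric approximations of a fixed order $N$ and unrestricted $R$, we have only shown that it lies between $2-2^{2-N}$ and 2.

## APPENDIX

Here we prove Lemma 2. We use the following concentration inequality [15, Corollary 17]. There is an absolute constant $c_0>0$ such that, if a real function $\phi$ on the unitary $(n\times n)$-matrices is $\Lambda$-Lipschitz in the Frobenius norm, then under the Haar measure

$$\Pr\big(|\phi-\mathrm E\phi|>t\big)\le2\exp(-c_0nt^2/\Lambda^2)\tag{13}$$

Let $\mathbf Z$ consist of the first $r$ columns of a Haar-distributed unitary $(r^k\times r^k)$-matrix. Put

$$\mathbf K=\mathbf F^{\otimes k}\mathbf Z\mathbf F^{\mathrm H},\qquad\mathbf C=\mathbf K+\mathbf K^*$$

The matrix $\mathbf C$ is real. From $\mathbf F^{\mathrm T}\mathbf F=\mathbf 0$ we obtain $\mathbf K^{\mathrm T}\mathbf K=\mathbf 0$ and $\mathbf K^*\mathbf F=\mathbf 0$. Hence

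$$\mathbf C^{\mathrm T}\mathbf C=2\operatorname{Re}(\mathbf F\mathbf F^{\mathrm H})=\mathbf I,\qquad\mathbf{CF}=\mathbf F^{\otimes k}\mathbf Z$$

It remains to show that property (b) holds with positive probability.

Fix $\mathbf M_0,\ldots,\mathbf M_k$ as in the lemma. Put $\mathbf M=\mathbf M_1\otimes\cdots\otimes\mathbf M_k$ and

$$\phi(\mathbf Z)=\tau(\mathbf M_0\mathbf C^{\mathrm T}\mathbf{MC})=2\operatorname{Re}\tau(\mathbf M_0\mathbf K^{\mathrm H}\mathbf{MK})+2\operatorname{Re}\tau(\mathbf M_0\mathbf K^{\mathrm T}\mathbf{MK})$$

We first compute the mean. The last term changes sign when $\mathbf Z$ is replaced by $\mathrm i\mathbf Z$, so its mean is zero. For the other term we use two rules.

- For every fixed matrix $\mathbf H$ we have $\mathrm E(\mathbf Z^{\mathrm H}\mathbf{HZ})=r^{-k}\operatorname{tr}(\mathbf H)\,\mathbf I$.
- Since $\mathbf M_j$ is real symmetric, we have $\operatorname{tr}(\mathbf F^{\mathrm H}\mathbf M_j\mathbf F)=r\,\tau(\mathbf M_j)$.

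Taking $\mathbf H=\bigotimes_{j=1}^k\mathbf F^{\mathrm H}\mathbf M_j\mathbf F$, we obtain

$$\mathrm E\phi=\prod_{j=0}^k\tau(\mathbf M_j)$$

Next we bound the Lipschitz constant. If $\mathbf C'$ corresponds to $\mathbf Z'$, then $\|\mathbf C-\mathbf C'\|=\sqrt2\,\|\mathbf Z-\mathbf Z'\|$ and $\|\mathbf C\|=\|\mathbf C'\|=\sqrt{2r}$. Thus

$$|\phi(\mathbf Z)-\phi(\mathbf Z')|\le\frac{2\sqrt{2r}}{2r}\,\|\mathbf C-\mathbf C'\|=\frac2{\sqrt r}\,\|\mathbf Z-\mathbf Z'\|$$

Define $\Delta(\mathbf M_0,\ldots,\mathbf M_k)=\phi-\mathrm E\phi$. By (13), with $n=r^k$,

$$\Pr\big(|\Delta|>\eta/2\big)\le2\exp(-c_0\eta^2r^{k+1}/16)$$

Finally we make the estimate uniform. The real symmetric $(2r\times2r)$-matrices form a space of dimension at most $3r^2$. By the usual volume bound, the unit ball of the spectral norm contains a $1/(2k+2)$-net with at most $(4k+5)^{3r^2}$ elements. The probability that $|\Delta|>\eta/2$ for some $(k+1)$-tuple from this net is at most

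$$2\,(4k+5)^{3(k+1)r^2}\exp(-c_0\eta^2r^{k+1}/16)$$

Because $k+1\ge3$, this is smaller than 1 for large $r$.

Choose $\mathbf Z$ such that $|\Delta|\le\eta/2$ on all tuples from the net, and let $s$ be the maximum of $|\Delta|$ on the product of the unit balls. The function $\Delta$ is multilinear. Replacing its $k+1$ arguments one at a time by nearby elements of the net gives

$$s\le\frac\eta2+\frac{k+1}{2k+2}\,s$$

Hence $s\le\eta$, and we can take $\mathbf C_k=\mathbf C$ and $\mathbf Z_k=\mathbf Z$. ■
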